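# Recovering the Jumps of an Intraday Trades Profile: A Sharp Threshold under Dependence Across Days

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trades profile is the mean intensity of the daily counting process of trades. We suppose that it is a step function with $J$ pieces, that the stochastic intensity has a bounded second moment, and that the $n$ observed days are beta mixing with coefficients $O(e^{-cm})$. Let the jumps lie on a grid of $L$ bins, and let $\chi$ be the smallest Poisson Chernoff information between adjacent levels. We show that the minimax threshold for exact recovery, including its constant, is

$$\frac{n\chi}{L}=\frac1c\max_{1\le K\le J}\ln K\,\ln\frac LK .$$

This holds when $J\to\infty$, $L$ grows at least as a power of $n$, the levels are bounded away from zero, and each piece spans a diverging number of bins and is long enough to be detected. For jumps of fixed size, the shortest detectable piece has length of order $(\ln n)^2/n$, whereas Sancetta (2021) requires a length of larger order than $\sqrt{(\ln n)/n}$. We also show that exact recovery for unrestricted $L$, as stated there, is false, and we give a bound on the location error in its place.

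**Key Words:** beta mixing; change point; Chernoff information; counting process; exact recovery.

**JEL Codes:** C14, C58.

## 1 Introduction

This paper asks how precisely the jumps of an intraday trades profile can be located. The profile gives the expected rate of trading at each time of the day. It moves abruptly around openings and scheduled releases, and an algorithm that spreads an order over the day needs the times of these moves. Trades cluster within a day, and one day carries information about the next. Hence, the data should not be treated as independent Poisson processes.

Sancetta (2021) proposed a model that allows for both kinds of dependence. Let $\kappa_{\min}$ be the smallest jump of the profile and $\delta_{\min}$ the length of its shortest piece. Theorem 1 in that paper states that a suitably penalised fused Lasso on $L$ equal bins finds all the jumps and their signs, with probability going to one, if

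$$n\kappa_{\min}^2\delta_{\min}^2/\ln n\to\infty. \tag{1}$$

There, $L$ may diverge at any rate, and uniform consistency is deduced from exact recovery.

Two problems remain. First, (1) excludes short spikes. Second, $L$ cannot be unrestricted, because when $L/n\to\infty$ the bins next to a jump are typically empty. We determine how short a spike can be and how large $L$ can be.

### 1.1 Paper Outline and Contribution

Section 2 keeps the model of Sancetta (2021). It gives a counterexample to the theorem just described (Proposition 1) and defines a different estimator.

Theorem 1 weakens (1) to $n\kappa_{\min}^2\delta_{\min}\gtrsim\ln n\,\ln(1/\delta_{\min})$ when $\delta_{\min}\to0$, and imposes this jump by jump. It gives rates for the locations and the levels without reference to a grid.

Theorem 2 is the main result. Under the restrictions listed in the abstract, it gives the sharp threshold for exact recovery. It also covers recovery within any given number of bins.

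Theorem 3 gives lower bounds for all estimators. They match Theorem 2 including the constant. They match Theorem 1 up to constants when the lengths involved are polynomially small in $n$.

Section 3 covers other mixing rates, Section 4 concludes, and the Appendix contains the proofs.

### 1.2 Relation to Existing Technical Results

The argument of Sancetta (2021) follows Theorem 2.3 in Rinaldo (2009), whose proof is known to contain an error (Lin et al., 2016, Remark 6). Rojas and Wahlberg (2014) show that the fused Lasso fails on staircases. Our counterexample needs only one jump.

Alaya et al. (2015) prove location consistency for independent days with a deterministic intensity. Fromont et al. (2021) find minimax rates for detecting one jump or bump in a Poisson intensity. Brandenberger et al. (2025) study abrupt changes in the possibly random rate of a single process. Luo et al. (2026) consider beta mixing sequences of Poisson processes, but their change occurs between days.

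For independent sub-Gaussian sequences, Verzelen et al. (2023) give the optimal rates. In our scaling, detection needs $n\kappa_{\min}^2\delta_{\min}\gtrsim\ln(1/\delta_{\min})$, and the largest location error is of order $\ln J/(n\kappa_{\min}^2)$; see also Cho and Kirch (2022). Davis and Walther (2026) study optimal detection constants for independent Gaussian data. Theorem 3 shows that the rates for independent data cannot be attained in the present model. We are not aware of an earlier sharp threshold under mixing across replications.

Several of our tools are borrowed.

- Selecting the shortest significant intervals follows Baranowski et al. (2019) and Pilliat et al. (2023).
- Reaching exact recovery by a pilot estimate followed by Poisson tests with the exponent of Chernoff (1952) is as in Abbe and Sandon (2015).
- Obtaining an interval of fixed width from tests between shifted hypotheses goes back to Huber (1968).
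- We use the coupling of Berbee (1979) and the averaging over subsamples of Hoeffding (1963).
- That beta mixing confines long memory to small sets is the idea behind the variance inequality in Viennet (1997).
- Adamczak (2008) uses rare persistent states to show that a logarithm is needed in a Bernstein inequality for Markov chains.

The new step is Lemma 4 with its converse, which balance the memory of a bin exactly against the number of bins that can have such memory.

## 2 The Model

We observe simple counting processes $N^{(1)},\dots,N^{(n)}$ on $(0,1]$, one for each day. Write $N^{(i)}(A)$ for the number of trades in a set $A$. Each process has a predictable intensity $\lambda^{(i)}$ relative to its own natural filtration, so that $N^{(i)}((0,t])-\int_0^t\lambda^{(i)}(s)\,ds$ is a martingale.

**Regularity Conditions.**

**Condition 1** *(Counting Processes) The sequence $(N^{(i)})_{i\ge1}$ has beta mixing coefficients $\beta(m)\le be^{-cm}$ for $m\ge1$.*

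**Condition 2** *(Moments) $\mathbb E|\lambda^{(i)}(t)|^2\le H^2$ for all $i$ and $t$.*

**Condition 3** *(Model $h$) For all $i$, $\mathbb E\lambda^{(i)}(t)=h(t)=\sum_{j=1}^Jh_j1_{\mathcal D_j}(t)$, where $\mathcal D_j=(\delta_{j-1},\delta_j]$, $0=\delta_0<\dots<\delta_J=1$, and $h_j\ne h_{j+1}$.*

The positive constants $b,c,H$ are fixed, and everything else may vary with $n$. Note that $h\le H$. These are the conditions in Sancetta (2021), except that the $\delta_j$ need not be rational.

**Remarks on Dependence.** Here, $\beta(m)$ is the supremum over $k$ of the total variation distance between the joint law of $(N^{(i)})_{i\le k}$ and $(N^{(i)})_{i\ge k+m}$ and the product of their laws. Dependence within a day is unrestricted, and stationarity is not required.

**Summary of Main Result.** For $2\le J\le1/w$, define

$$\Psi(J,w)=\frac1c\max_{0\le v\le\ln J}v\left(\ln\frac1w-v\right)=\begin{cases}c^{-1}\ln J\,\ln\dfrac1{Jw},&J\le w^{-1/2},\\[6pt](4c)^{-1}\ln^2\dfrac1w,&J>w^{-1/2}.\end{cases}\tag{2}$$

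Under the restrictions of Theorem 2, this is the information needed at each jump to place all the jumps in windows of length $w$.

The formula has a simple interpretation. Condition 1 lets $K$ windows have a memory of about $c^{-1}\ln(1/(Kw))$ days, which divides the effective sample size by that number. Making $K$ correct decisions costs a factor $\ln K$. The least favourable $K$ maximises the product.

### 2.1 Notation

We write $\lesssim$ and $\gtrsim$ for inequalities up to a constant that does not depend on $n$, and $\asymp$ when both hold. Both length and cardinality are denoted by $|\cdot|$. A dyadic interval is a subset of $(0,1]$ of the form $(k2^{-r},(k+1)2^{-r}]$. For an interval $I$, put

$$\bar Y(I)=\frac1{n|I|}\sum_{i=1}^nN^{(i)}(I),\qquad\bar h(I)=\frac1{|I|}\int_Ih(t)\,dt .$$

For $j<J$, let $\kappa_j=|h_{j+1}-h_j|$ and $\omega_j=\min\{|\mathcal D_j|,|\mathcal D_{j+1}|\}$. Thus $\kappa_{\min}=\min_j\kappa_j$ and $\delta_{\min}=\min_j|\mathcal D_j|$.

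For positive numbers, let $D(z,\mu)=z\ln(z/\mu)-z+\mu$. The logarithmic mean of $\mu\ne\mu'$ is

$$z(\mu,\mu')=\frac{\mu'-\mu}{\ln\mu'-\ln\mu}=\int_0^1\mu^s(\mu')^{1-s}ds .$$

At this value of $z$ we have $D(z,\mu)=D(z,\mu')=:\chi(\mu,\mu')$, the Chernoff information between two Poisson laws. Let $\chi_{\min}$ and $\chi_{\max}$ be the minimum and maximum of $\chi(h_j,h_{j+1})$ over $j<J$.

### 2.2 Estimation of the Mean Intensity

Let $Y_l$ be the average daily count in $((l-1)/L,l/L]$. The fused Lasso $\hat\theta$ minimises $\sum_l(Y_l-\theta_l)^2+2\tau'\sum_l|\theta_{l+1}-\theta_l|$.

**Proposition 1** *Let the days be independent Poisson processes with $h=1$ on $(0,1/2]$ and $h=2$ on $(1/2,1]$, and let $L$ be even. With probability at least $e^{-3n/L}$, $\hat\theta_{L/2}=\hat\theta_{L/2+1}$ for every $\tau'\ge0$.*

With $\tau'=n^{-1/4}$ and $L/n\to\infty$, this example satisfies the hypotheses of Theorem 1 in Sancetta (2021). Yet, with probability going to one, no jump is placed at $1/2$, and the refitted profile has uniform error at least $1/2$.

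Our estimator has four steps and two tuning parameters $\tau,x\ge1$. If a step is not well defined on a given sample, its output is arbitrary.

**Step 1 (number of jumps).** Put

$$\tau_w=\tau\sqrt{\frac{\ln n\,[x+\ln(1/w)]}{nw}} .$$

A *triple* is the union of three consecutive dyadic intervals $I_1,I_2,I_3$ of a common length $w$ with $\tau_w\le1$. Flag it if $|\bar Y(I_3)-\bar Y(I_1)|>2\tau_w$. Go through the flagged triples from shortest to longest, keeping each one that is disjoint from those already kept. List the kept triples from left to right as $U_1,\dots,U_{\hat J-1}$.

**Step 2 (levels).** The kept triples leave $\hat J$ gaps in $(0,1]$. Set $\hat h_j=\bar Y(I)$, where $I$ is a longest dyadic interval in the $j$th gap.

Given a cut-off $z$, call an interval $I$ *late* for jump $j$ if $(\hat h_{j+1}-\hat h_j)(\bar Y(I)-z)>0$, and *early* otherwise.

**Step 3 (bisection).** Use the cut-off $(\hat h_j+\hat h_{j+1})/2$. Start from $V=U_j$, which consists of three cells. Halve every cell of $V$, and find the first late cell, or the last cell if none is late. Replace $V$ by this cell together with its predecessor in $V$, if there is one. Repeat until the cells have length at most $1/n$, and let $\tilde\delta_j$ be the midpoint of $V$.

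**Step 4 (refinement on a grid).** Choose an integer tolerance $d\ge0$ and a constant $\rho\ge1$. Put $g=1+\lfloor d/\rho\rfloor$ and $p=2d+2-g$. For multiples $a$ of $g$, consider the windows $W_a=(a/L,(a+p)/L]$ contained in $(0,1]$. Use the cut-off $z(\hat h_j,\hat h_{j+1})$, and call $a$ a *switch* if $W_{a-g}$ is early and $W_a$ is late. Let $\hat a_j$ be a switch nearest to $L\tilde\delta_j$. With $\hat\delta_0=0$ and $\hat\delta_{\hat J}=1$, define

$$\hat\delta_j=\frac{\hat a_j-g+1+d}{L},\qquad\hat h=\sum_{j=1}^{\hat J}\hat h_j1_{(\hat\delta_{j-1},\hat\delta_j]} .$$

For exact recovery we take $d=0$. The windows are then single bins, and $\rho$ plays no role.

### 2.3 Consistency

The first result uses Steps 1–3 only.

**Theorem 1** *Suppose that the Regularity Conditions hold. There is a constant $C$, depending only on $H$ and $c$, with the following property. Let $n\ge3$, $\tau\ge C$, $\tau_1\le1$, and*

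$$n\kappa_j^2\omega_j\ge C\tau^2\ln n\,[x+\ln(1/\omega_j)]\quad\text{for all }j<J. \tag{3}$$

*Then, for any $y\in[1,x]$, with probability at least $1-b/n-C/y$, we have $\hat J=J$, every $\hat h_{j+1}-\hat h_j$ has the sign of $h_{j+1}-h_j$, and for all $j$*

$$|\tilde\delta_j-\delta_j|\le C\,\frac{\ln n\,(y+\ln J)}{n\kappa_j^2},\qquad|\hat h_j-h_j|\le C\sqrt{\frac{\ln n\,(y+\ln J)}{n|\mathcal D_j|}} . \tag{4}$$

Since $\omega[x+\ln(1/\omega)]\le x$ for $\omega\le1$, condition (1) implies (3) when $\tau$ and $x$ diverge slowly enough. For jumps of fixed size, (1) forces $J=o(\sqrt{n/\ln n})$. With $\tau=C$ and $x=\ln n$, (3) allows pieces of length of order $(\ln n)^2/n$, and so $J$ of order $n/(\ln n)^2$.

If the jumps are multiples of $1/L$ and the first bound in (4) is below $1/(2L)$, rounding $\tilde\delta_j$ recovers them exactly. Step 4 does so with the best constant.

**Theorem 2** *Suppose that the conditions of Theorem 1 hold with $x\to\infty$, and that the $\delta_j$ are multiples of $1/L$. Put $w=(2d+1)/L$. Suppose that $J\to\infty$, $w=o(\delta_{\min})$, $w\le n^{-a_0}$ and $h\ge h_*$, for fixed $a_0,h_*>0$. Fix $\epsilon\in(0,1)$ and $\rho\ge2/\epsilon$. If*

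$$nw\chi_{\min}\ge(1+\epsilon)\Psi(J,w), \tag{5}$$

*then, with probability going to one, $\hat J=J$, all signs are correct, and $\max_j|\hat\delta_j-\delta_j|\le d/L$.*

*In particular, for $d=0$ the partition is recovered exactly with probability going to one, and*

$$\sup_{0<t\le1}|\hat h(t)-h(t)|=O_p\left(\sqrt{\frac{\ln n\,\ln J}{n\delta_{\min}}}\right)=o_p(\kappa_{\min}).$$

The estimator does not use $J$, the jump sizes or the spacings. The constants $H$ and $c$ matter for tuning only through $\tau\ge C$, which eventually holds for any diverging $\tau$.

### 2.4 Optimality

Given a set $\mathcal H$ of profiles, consider the laws that satisfy the Regularity Conditions with $h\in\mathcal H$, are strictly stationary across days, and make each day a Poisson process. The *worst case probability* of an event is its infimum over these laws. Estimators may use all trade times and may depend on $\mathcal H$.

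**Theorem 3** *Let $w\to0$, fix $\epsilon\in(0,1)$, and let all levels below lie in $[h_*,H]$ for a fixed $h_*>0$. The following hold for every sequence of estimators.*

*(i) (Locations) Take a profile with $J\ge2$ and $\delta_{\min}>w$. Let $\mathcal H$ consist of the profiles obtained by moving any subset of its jumps to the right by $w$. Consider either of the events*

$$\Big\{\hat J=J,\ \max_j|\hat\delta_j-\delta_j|<w/2\Big\},\qquad\Big\{\sup_t|\hat h(t)-h(t)|<\kappa_{\min}/2\Big\}.$$

*If $J\to\infty$ and $nw\chi_{\max}\le(1-\epsilon)\Psi(J,w)$, its worst case probability goes to zero. For any $J$, if $nw\chi_{\max}=O(\Psi(2,w))$, that probability is eventually bounded away from one.*

*(ii) (Number of jumps) Let $\mathcal H$ consist of the constant $\mu$ and the profiles $\mu+\kappa1_{(kw,(k+1)w]}$ for integers $1\le k\le1/w-2$, where $\kappa>0$. If $nw\kappa^2\le(1-\epsilon)\mu\Psi(1/w,w)$, the worst case probability of $\{\hat J=J\}$ is at most $1/2+o(1)$.*

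*(iii) (Levels) Take a profile with $J\to\infty$ and at least $J-1$ pieces of length $w=\delta_{\min}$. Let $\mathcal H$ consist of the profiles obtained by raising any subset of the levels by $r\in(0,\kappa_{\min})$. If $nwr^2\le8h_*(1-\epsilon)\Psi(J,w)$, the worst case probability of $\{\sup_t|\hat h(t)-h(t)|<r/2\}$ goes to zero.*

Since $d/L<w/2$, part (i) shows that the constant in (5) cannot be improved. Recall from (2) that $\Psi(J,w)\asymp\ln J\,\ln(1/w)$. Hence, for $w\le n^{-a_0}$, parts (i) and (iii) show that both rates in (4) are minimax. Part (ii) shows that (3), with $\tau=C$ and $x=\ln n$, has the right order for a piece of length $w$.

**Corollary 1** *Fix $\gamma\in(0,1)$ and distinct $\mu,\mu'\in[h_*,H]$. Let $\Gamma=\gamma(1-\gamma)$ if $\gamma\le1/2$, and $\Gamma=1/4$ otherwise. Consider all laws satisfying the Regularity Conditions with $J=\lfloor n^\gamma\rfloor$, $\delta_{\min}\ge1/(2J)$, $h\ge h_*$, $\chi_{\min}\ge\chi_0:=\chi(\mu,\mu')$, and jumps at multiples of $1/L$. Suppose that, for a constant $\vartheta>0$,*

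$$\frac{2d+1}{L}\sim\vartheta w_n^*,\qquad w_n^*=\frac{\Gamma(\ln n)^2}{c\chi_0n}.$$

*If $\vartheta>1$, Steps 1–4 with $\tau=x=\ln n$ and a large enough fixed $\rho$ locate all jumps within $d/L$ with probability going to one, uniformly over these laws. If $\vartheta<1$, the infimum of this probability goes to zero for every estimator.*

In this class, exact recovery and uniform consistency are therefore possible up to $L\sim1/w_n^*$ bins and no further. When $L/n\to\infty$, the minimax value of the largest location error is asymptotic to $w_n^*/2$.

## 3 Extensions

Geometric mixing is not essential. The next result covers slower decay ($\alpha<1$) as well as faster decay.

**Theorem 4** *Replace Condition 1 by $\beta(m)\le b\exp(-cm^\alpha)$ for a fixed $\alpha>0$. Then Theorems 1–3 hold with $\ln n$ replaced by $(\ln n)^{1/\alpha}$, also in $\tau_w$, and with*

$$\Psi(J,w)=\max_{0\le v\le\ln J}v\left(\frac{\ln(1/w)-v}{c}\right)^{1/\alpha}.$$

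*The constants may depend on $\alpha$.*

The threshold now stops increasing with $J$ at $J=w^{-\alpha/(1+\alpha)}$.

## 4 Conclusion

In the regimes covered by Theorem 3, geometric mixing across days costs a logarithmic factor that no estimator can avoid. For locating many jumps, we found this cost with its constant. Arbitrary dependence within a day adds nothing to it, since the lower bound is attained with Poisson days.

The results are worst case statements under the Regularity Conditions. In the least favourable laws, rare trades recur at the same time on consecutive days, and stronger assumptions could exclude this. We have not determined the best constant in (3), nor the constant for exact recovery when pieces span a bounded number of bins. We have not studied the finite sample choice of $\tau$ and $x$.

# Appendix

## A.1 Proofs

We prove Theorems 1–3 for a general $\alpha>0$, which also proves Theorem 4. Put

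$$f(u)=(u/c)^{1/\alpha},\qquad B=\lceil f(2\ln n)\rceil,\qquad\ell=\ln(1/w),\qquad\phi(u)=e^u-1-u .$$

Then $\beta(m)\le be^{-u}$ for $m\ge f(u)$, $B\asymp(\ln n)^{1/\alpha}$, and $\Psi(K,w)=\max_{0\le v\le\ln K}vf(\ell-v)$.

Let $2\le K\le1/w$. Taking $v=(\ln K)/2$ for the lower bound gives

$$\Psi(K,w)\asymp f(\ell)\ln K. \tag{A.1}$$

By (A.1) and the uniform continuity of $t^{1/\alpha}$ on $[0,2]$, for every $\epsilon'>0$ and all small enough $\zeta>0$,

$$vf(\ell-v+5\zeta\ell)\le(1+\epsilon')\Psi(K,w)\quad\text{for }0\le v\le\ln K. \tag{A.2}$$

The range of $\zeta$ does not depend on $K$ or $w$. Finally, for $\mu,z\in[h_*,H]$ and $\theta=\ln(z/\mu)$, Taylor's theorem gives

$$D(z,\mu)=\theta(z-\mu)-\mu\phi(\theta)\asymp\theta(z-\mu)\asymp\theta^2\asymp(z-\mu)^2. \tag{A.3}$$

### A.1.1 Preparatory Lemmas

The first lemma is the coupling of Berbee (1979), applied repeatedly; see also Rio (2000, Lemma 5.1).

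**Lemma 1** *Let $G_1,G_2,\dots$ be finite sets of days with $\min G_{k+1}-\max G_k\ge m$. On an enlarged probability space, the vectors $(N^{(i)})_{i\in G_k}$ have mutually independent copies. The first copy equals its original, and each other copy differs from its original with probability at most $\beta(m)$.*

Apply this to the single days in each residue class modulo $B$. At a total cost of $n\beta(B)\le b/n$ in probability, we may then suppose that days in the same class are independent. We call this *decoupling the classes*. As $\lambda^{(i)}$ is a function of the path $N^{(i)}$, the copies satisfy Conditions 2 and 3. After decoupling, the Cauchy–Schwarz inequality over the classes shows that centred functions $Z_i$ of $N^{(i)}$ satisfy

$$\mathbb E\Big(\sum_iZ_i\Big)^2\le B\sum_i\mathbb EZ_i^2. \tag{A.4}$$

Next, we show that a short interval rarely holds several trades on one day.

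**Lemma 2** *Let $N$ be any of the $N^{(i)}$. For Borel sets $A$, $\mathbb EN(A)^2\lesssim|A|$. If $I$ is an interval of length $w\le e^{-2}$ and $T=\lceil\log_2\ell\rceil$, then*

$$\Pr(N(I)\ge2)\lesssim w^{3/2},\qquad\mathbb E(N(I)-T)_+^2\lesssim w^2 .$$

**Proof.** For predictable $\xi$ with values in $\{0,1\}$, the martingale isometry and Condition 2 give

$$\mathbb E\Big(\int_A\xi\,dN\Big)^2\le2\,\mathbb E\int_A\xi\lambda\,dt+2H^2|A|^2. \tag{A.5}$$

The first claim follows with $\xi=1$.

Now take $\xi(t)=1\{N(I\cap(0,t))\ge k\}$, so that $\int_I\xi\,dN=(N(I)-k)_+$. With $\pi_k=\Pr(N(I)\ge k)$, the Cauchy–Schwarz inequality gives

$$\pi_{k+1}\le\mathbb E\int_I\xi\lambda\,dt\le Hw\sqrt{\pi_k}.$$

By induction, $\pi_k\le(Hw)^{2-2^{1-k}}$. The case $k=2$ is the second claim. Since $w^{-2^{1-T}}\le e^2$, we have $\pi_T\lesssim w^2$. The last display and (A.5), with $k=T$, give the third claim. ■

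The following bound applies to all scales at once.

**Lemma 3** *Let $y\ge1$, and give each dyadic interval $I$ a nonrandom weight $y_I\ge y$. Put $u_I=\sqrt{By_I/(n|I|)}$ and $C_0=3H+1$. With probability at least $1-b/n-1/y-2\sum_Ie^{-y_I}$,*

$$|\bar Y(I)-\bar h(I)|\le C_0u_I\quad\text{for all }I\text{ with }u_I\le1 .$$

**Proof.** Decouple the classes. Let $\bar\lambda=n^{-1}\sum_i\lambda^{(i)}$, and let $\bar\lambda(I)$ be its average over $I$. By (A.4) and Markov's inequality, $\int_0^1(\bar\lambda-h)^2dt\le yH^2B/n$ with probability at least $1-1/y$. On this event, the Cauchy–Schwarz inequality gives $|\bar\lambda(I)-\bar h(I)|\le Hu_I$ for every $I$. In particular, $\bar\lambda(I)\le2H$ if $u_I\le1$.

For real $\theta$, let $Z_i=\theta N^{(i)}(I)-(e^\theta-1)\int_I\lambda^{(i)}dt$. Then $\mathbb Ee^{Z_i}\le1$, because $e^{Z_i}$ is the terminal value of a nonnegative local martingale started at one (Brémaud, 1981, Ch. VI). Jensen's inequality over the $B$ classes and independence within them give $\mathbb E\exp(B^{-1}\sum_iZ_i)\le1$. Hence, outside an event of probability at most $e^{-y_I}$,

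$$\theta\,[\bar Y(I)-\bar\lambda(I)]\le\phi(\theta)\bar\lambda(I)+u_I^2 .$$

Take $\theta=\pm u_I$ and use $\phi(\theta)\le\theta^2$ for $|\theta|\le1$. This yields $|\bar Y(I)-\bar\lambda(I)|\le(2H+1)u_I$. A union bound completes the proof. ■

The sharp constant comes from the next maximal inequality.

**Lemma 4** *Let $K\to\infty$, $Kw\le1$ and $w\le n^{-a_0}$. Consider at most $K$ disjoint nonrandom intervals $I_k$ of length $w$, with $h=\mu_k$ on $I_k$. Let $\mu_k,z_k\in[h_*,H]$ satisfy*

$$nw\min_kD(z_k,\mu_k)\ge(1+\epsilon)\Psi(K,w) \tag{A.6}$$

*for a fixed $\epsilon>0$. Then there is a fixed $\eta>0$ such that*

$$\Pr\left(\max_k\frac{\bar Y(I_k)-\mu_k}{z_k-\mu_k}>1-\eta\right)\to0 .$$

**Proof.** Write $D_k=D(z_k,\mu_k)$ and $\theta_k=\ln(z_k/\mu_k)$. By (A.6), $nw\to\infty$. Hence $\ell\asymp\ln n$ and $B\asymp f(\ell)$.

Fix an integer $q\ge5$ so large that $\zeta=1/q$ satisfies (A.2) with $\epsilon'=\epsilon/3$, and $(1-2\zeta)(1+\epsilon)\ge1+2\epsilon/3$. By (A.3), we can fix $\eta>0$ such that $2\eta\theta_k(z_k-\mu_k)\le\zeta D_k/2$ for all $k$. Below, $n$ is large and constants may depend on $q$.

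*(1) Truncation.* With $T$ as in Lemma 2, put $X_{ik}=\min\{N^{(i)}(I_k),T\}$ and $R_{ik}=N^{(i)}(I_k)-X_{ik}$. After decoupling the classes, (A.4), Lemma 2, (A.1) and (A.6) give

$$\mathbb E\sum_k\Big(\frac1{nw}\sum_i(R_{ik}-\mathbb ER_{ik})\Big)^2\lesssim\frac{KB}n\le\frac B{nw}\lesssim\frac{\min_kD_k}{\ln K}.$$

By (A.3), the $R_{ik}$ contribute $o_p(1)$ to the maximum in the lemma. It remains to bound the maximum of $\xi_k/(z_k-\mu_k)$ by $1-2\eta$, where $\xi_k=(nw)^{-1}\sum_i(X_{ik}-\mathbb EX_{ik})$ is computed from the original processes.

*(2) Few intervals have long memory.* Define

$$Q_k(m)=\frac1n\sum_{\substack{i<i'\le n\\ m\le i'-i<qB}}\Pr\big(N^{(i)}(I_k)\ge1,\ N^{(i')}(I_k)\ge1\big),$$

and let $S(m)=\{k:Q_k(m)>w^{1+\zeta}\}$. These sets are nonrandom. Write $S=S(m)$ and $A=\bigcup_{k\in S}I_k$.

For $i'-i\ge m$, Lemma 1 gives a copy $N^*$ of $N^{(i')}$ that is independent of $N^{(i)}$. We have

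$$\sum_{k\in S}1\{N^{(i)}(I_k)\ge1,\ N^{(i')}(I_k)\ge1\}\le\sum_{k\in S}N^{(i)}(I_k)N^*(I_k)+N^{(i')}(A)\,1\{N^*\ne N^{(i')}\}.$$

Take expectations, bound the last term by the Cauchy–Schwarz inequality and Lemma 2, and sum over the pairs. This gives

$$|S|w^{1+\zeta}\lesssim B\Big(|S|w^2+\sqrt{|S|w\beta(m)}\Big).$$

As $Bw^{1-\zeta}\to0$, it follows that $|S(m)|\lesssim B^2\beta(m)w^{-1-2\zeta}$.

For $u=1,\dots,q+3$, put $m_u=\lceil f(u\zeta\ell)\rceil$. Then $\beta(m_u)\le bw^{u\zeta}$. Since $B^2w^\zeta\to0$,

$$|S(m_u)|<w^{(u-3)\zeta-1}.$$

In particular, $S(m_{q+3})$ is empty. Let $\mathcal K_u$ contain those $k$ for which $u$ is the first index with $k\notin S(m_u)$. These sets partition the indices. Moreover, $|\mathcal K_u|\le w^{(u-4)\zeta-1}$: for $u\ge2$ this follows from $\mathcal K_u\subset S(m_{u-1})$, and for $u=1$ from $K\le1/w$.

For nonempty $\mathcal K_u$, put $v=\ln|\mathcal K_u|\le\ln K$. Then $u\zeta\ell\le\ell-v+4\zeta\ell$, so $m_u\le f((u+1)\zeta\ell)\le f(\ell-v+5\zeta\ell)$. By (A.2),

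$$m_u\ln|\mathcal K_u|\le(1+\epsilon/3)\Psi(K,w). \tag{A.7}$$

*(3) Independent blocks.* Cut the days into consecutive runs of length $B$, the last one possibly shorter. For $s=1,\dots,q$, delete the runs whose index is $s$ modulo $q$. This leaves $n_s\ge(1-\zeta)n-B$ days. Let $\xi_k^{(s)}$ be the analogue of $\xi_k$ on these days, with $n_s$ in place of $n$.

Each day is retained exactly $q-1$ times, so $\xi_k$ is a convex combination of the $\xi_k^{(s)}$. It therefore suffices to treat one $s$. The retained days form blocks of fewer than $qB$ consecutive days, separated by $B$ deleted days. By Lemma 1, at a cost of $b/n$ in probability, we may suppose that the blocks are independent.

*(4) Exponential moments.* Fix $k\in\mathcal K_u$, and write $m=m_u$ and $\theta=\theta_k$. For a block $G$, let $X_G=\sum_{i\in G}X_{ik}$. From $\ln t\le t-1$,

$$\ln\mathbb E\exp\{\theta(X_G-\mathbb EX_G)/m\}\le\mathbb E\phi(\theta X_G/m).$$

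If $X_G\le m$, convexity gives $\phi(\theta X_G/m)\le(X_G/m)\phi(\theta)$. In all cases, $X_G/m\le qBT/m\lesssim\ln\ell$. Since $\theta$ is bounded and $\phi(t)\le t^2e^{|t|}$, this gives $\phi(\theta X_G/m)\le\theta^2\ell^{C'}$ for a constant $C'$.

If $X_G>m$, then either some day in $G$ has at least two trades in $I_k$, or at least $m+1$ days in $G$ have a trade there. In the second case, two of those days are at least $m$ apart. As $k\notin S(m)$, Lemma 2 gives

$$\sum_G\Pr(X_G>m)\lesssim nw^{3/2}+nQ_k(m)\lesssim nw^{1+\zeta}.$$

Also, $\sum_G\mathbb EX_G\le n_sw\mu_k$ and $m\ell^{C'}w^\zeta\to0$. Summing over the blocks, we obtain, uniformly in $k$,

$$\ln\mathbb E\exp\Big\{\frac{n_sw}m\theta\xi_k^{(s)}\Big\}\le\frac{n_sw}m\big[\mu_k\phi(\theta)+o(\theta^2)\big].$$

*(5) Union bound.* Markov's inequality, (A.3) and the choice of $\eta$ give

$$\Pr\Big(\frac{\xi_k^{(s)}}{z_k-\mu_k}>1-2\eta\Big)\le\exp\Big\{-\frac{n_swD_k}{m_u}\Big(1-\frac\zeta2-o(1)\Big)\Big\}\le\exp\Big\{-(1-2\zeta)\frac{nwD_k}{m_u}\Big\}.$$

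By (A.6), (A.7) and the choice of $q$, the sum over $k\in\mathcal K_u$ is at most $\exp\{-\epsilon\Psi(K,w)/(3m_u)\}$. This goes to zero, because $\Psi(K,w)/m_u\gtrsim\ln K$ by (A.1). The number of pairs $(s,u)$ is fixed, so the lemma follows. ■

The last lemma constructs the least favourable laws.

**Lemma 5** *Let $I_1,\dots,I_K$ be disjoint intervals of length $w$, with union $A$. For $\sigma\in\{0,1\}^K$, let $h^\sigma\le H$ be profiles that agree outside $A$ and equal $\mu_{k,\sigma_k}$ on $I_k$. Let $m\ge1$ be an integer with $2HKw\le b\exp(-cm^\alpha)$, and put $\nu=w(n+m-1)/m$.*

*There are strictly stationary laws $P_\sigma$ with Poisson days that satisfy the Regularity Conditions with profile $h^\sigma$. Under $P_\sigma$, the sample is a function of independent variables $Z_k\sim\mathrm{Poisson}(\nu\mu_{k,\sigma_k})$ and of independent randomness whose law does not depend on $\sigma$.*

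**Proof.** Outside $A$, use independent Poisson processes with intensity $h^\sigma$. On $A$, take independent Poisson processes $\Pi_i$, $i\in\mathbb Z$, with intensity $h^\sigma/m$, and let $N^{(i)}=\Pi_{i-m+1}+\dots+\Pi_i$. The sequence is stationary, and each day is Poisson with intensity $h^\sigma$. So Conditions 2 and 3 hold.

At a lag $r\ge m$, past and future are independent. At a lag $r<m$, they share $m-r$ of the $\Pi_i$, and these contain a point with probability at most $HKw$. Replace the shared processes by independent copies in the future. The new future has the same law, is independent of the past, and differs from the old one with probability at most $2HKw$. Hence $\beta(r)\le2HKw\le b\exp(-cr^\alpha)$.

Finally, put $Z_k=\sum_{i=2-m}^n\Pi_i(I_k)$. Given these totals, the indices $i$ and the positions of the points are independent and uniform, whatever $\sigma$ is. ■

### A.1.2 Proof of Proposition 1

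The first order conditions are $\hat\theta_l=Y_l+\tau'(s_l-s_{l-1})$. Here $s_0=s_L=0$, $|s_l|\le1$, and $s_l$ is the sign of $\hat\theta_{l+1}-\hat\theta_l$ when this is nonzero.

If $\hat\theta_{l+1}>\hat\theta_l$, then $s_l=1$, and so $Y_l\le\hat\theta_l<\hat\theta_{l+1}\le Y_{l+1}$. The opposite case is symmetric. Thus $Y_l=Y_{l+1}$ implies $\hat\theta_l=\hat\theta_{l+1}$. The two bins next to $1/2$ are empty on all days with probability $e^{-3n/L}$. ■

### A.1.3 Proof of Theorem 1

Put $r_j=16C_0^2B(y+\ln J)/(n\kappa_j^2)$, which exceeds $1/n$. Give a dyadic interval $I$ of length $w$ the smallest applicable weight among the following:

- (a) $x+2\ln(1/w)$, for every $I$;
- (b) $y+\ln J$, if $I\subset\mathcal D_j$ and $w\ge|\mathcal D_j|/16$ for some $j$;
- (c) $y+\ln J+\ln(w/r_j)$, if $w\ge r_j$ and $I\subset[\delta_j-6w,\delta_j+6w]$ for some $j<J$.

For each $j$, there are at most 31 intervals in (b), and at most 12 of each length in (c). Hence $\sum_Ie^{-y_I}\le(2+31+24)e^{-y}$. The event in Lemma 3 thus has the required probability, and we work on it.

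For $C$ large, (a) and $\tau\ge C$ give

$$|\bar Y(I)-\bar h(I)|\le C_0u_I\le\tau_{|I|}\quad\text{whenever }\tau_{|I|}\le1. \tag{A.8}$$

Also, $\tau_w$ decreases in $w$, and (3) gives $\tau_{\omega_j/16}^2\le64\kappa_j^2/C$. Since $\kappa_j\le H$, for $C$ large,

$$\tau_w\le\min\{1,\kappa_j/8\}\quad\text{for }w\ge\omega_j/16. \tag{A.9}$$

*Number of jumps.* By (A.8), every flagged triple has a jump in its interior. So at most $J-1$ triples are kept.

Fix $j<J$ and the dyadic length $w\in(\omega_j/16,\omega_j/8]$. By (A.8) and (A.9), the triple at this scale whose middle cell contains $\delta_j$ is flagged. It is therefore kept, or it meets a kept triple that is no longer than itself. In both cases, a kept triple of length at most $3w$ lies in $[\delta_j-5w,\delta_j+5w]$. The only jump in this range is $\delta_j$.

Thus $\hat J=J$, $\delta_j\in U_j\subset\mathcal D_j\cup\mathcal D_{j+1}$, and $|U_j|\le3\omega_j/8$.

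*Levels and signs.* The $j$th gap lies in $\mathcal D_j$ and has length at least $|\mathcal D_j|/4$. Its longest dyadic interval has length at least $|\mathcal D_j|/16$. So (A.8) applies, by (A.9) or, when $J=1$, by $\tau_1\le1$. Weight (b) gives the second bound in (4).

By (A.8) and (A.9), both $|\hat h_j-h_j|$ and $|\hat h_{j+1}-h_{j+1}|$ are at most $\kappa_j/8$. Hence the signs are correct. Moreover, the cut-off in Step 3 lies between $h_j$ and $h_{j+1}$, at distance at least $3\kappa_j/8$ from each.

*Locations.* Suppose that $\delta_j$ is in the closure of $V$, and that the cells after halving have length $w\ge r_j$. Since $|V|\le6w$, weight (c) applies to them, and it is at most $(y+\ln J)w/r_j$. Then $C_0u_I\le\kappa_j/4$, and in particular $u_I\le1$. By Lemma 3, every cell inside $\mathcal D_j$ is early and every cell inside $\mathcal D_{j+1}$ is late.

The selected cell is late or last, so its right end is at least $\delta_j$. Its predecessor, if any, is early, so its left end is below $\delta_j$. If there is no predecessor, the left end of $V$ is unchanged. Thus $\delta_j$ is in the closure of the new $V$.

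By induction, some $V$ with cells shorter than $2r_j$ has $\delta_j$ in its closure. It has at most three cells and contains all later sets $V$. Hence $|\tilde\delta_j-\delta_j|\le6r_j$. ■

### A.1.4 Proof of Theorem 2

By (5), $nw\to\infty$, so $B\asymp f(\ell)$. By (A.3), $\chi_{\min}\lesssim\kappa_{\min}^2$. Hence (5) and (A.1) give

$$B\ln J/(n\kappa_{\min}^2)\lesssim w .$$

Apply Theorem 1 with $y=\min\{x,\ln J\}\to\infty$. With probability going to one, $\hat J=J$, the signs are correct, and, for a constant $R$,

$$\max_j|\tilde\delta_j-\delta_j|\le Rw,\qquad\max_j|\hat h_j-h_j|\lesssim\sqrt{\frac{B\ln J}{n\delta_{\min}}}=o(\kappa_{\min}). \tag{A.10}$$

Let $z_j=z(h_j,h_{j+1})$. It lies between the geometric and arithmetic means of the two levels, so its distance from each is of order $\kappa_j$. The logarithmic mean is Lipschitz on compact subsets of $(0,\infty)^2$. By (A.10), the cut-offs in Step 4 differ from the $z_j$ by $o(\kappa_{\min})$, uniformly in $j$.

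Call a window *relevant* for $j$ if it lies in $[\delta_j-(2R+2)w,\delta_j+(2R+2)w]$ and does not have $\delta_j$ in its interior. Since $w=o(\delta_{\min})$, for large $n$ it lies in $\mathcal D_j$ or in $\mathcal D_{j+1}$, and windows relevant for different jumps are disjoint. Since $Lw/g\le2\rho+1$, each jump has a bounded number of relevant windows. We can therefore split all of them into a bounded number of nonrandom families, each with at most one window per jump.

The windows have length $w'=p/L$, where $(1-\epsilon/4)w\le w'\le w$. By (A.2), $\Psi(J,w')\le(1+o(1))\Psi(J,w)$. So, for large $n$,

$$nw'\chi_{\min}\ge(1+\epsilon/2)\Psi(J,w)\ge(1+\epsilon/3)\Psi(J,w').$$

Apply Lemma 4 to each family, with $K=J$ and the cut-offs $z_j$. The margin $\eta$ absorbs the error in the estimated cut-offs. With probability going to one, for every $j$, all relevant windows in $\mathcal D_j$ are early and all those in $\mathcal D_{j+1}$ are late.

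On this event, put $t=L\delta_j$. The last window ending at or before $\delta_j$ is early, and the first window starting at or after $\delta_j$ is late. So there is a switch within $Lw$ of $t$. By (A.10), $|\hat a_j-t|\le(2R+1)Lw$. Hence both $W_{\hat a_j-g}$ and $W_{\hat a_j}$ lie within $(2R+2)w$ of $\delta_j$.

Since $W_{\hat a_j}$ is late, $\hat a_j+p>t$. Since $W_{\hat a_j-g}$ is early, $\hat a_j-g<t$. These numbers are integers, so

$$\hat a_j-g+1\le t\le\hat a_j+p-1=(\hat a_j-g+1)+2d .$$

This says that $|\hat\delta_j-\delta_j|\le d/L$. When $d=0$, the partitions coincide, and the uniform bound follows from (A.10). ■

### A.1.5 Proof of Theorem 3

We first bound the error of a single test. Let $\mu,\mu'\in[h_*,H]$ be distinct, with $z=z(\mu,\mu')$ and $\chi=\chi(\mu,\mu')$. Let $F_\mu$ be the mass function of the Poisson law with mean $\nu\mu$. Then

$$F_\mu(k)/F_z(k)=\exp\{-\nu\chi+(k-\nu z)\ln(\mu/z)\},$$

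and likewise for $\mu'$. By (A.3), both $|\ln(\mu/z)|$ and $|\ln(\mu'/z)|$ are $\lesssim\sqrt\chi$. Also, $\sum_kF_z(k)|k-\nu z|\le\sqrt{\nu z}$. By Jensen's inequality, the Bayes error under equal prior weights satisfies

$$\frac12\sum_k\min\{F_\mu(k),F_{\mu'}(k)\}\ge\frac12\exp\{-\nu\chi-C'\sqrt{\nu\chi}\} \tag{A.11}$$

for a constant $C'$.

*Proof of (i).* Suppose that $J\to\infty$. The maximum defining $\Psi(J,w)$ is attained at $v=\min\{\ln J,\alpha\ell/(1+\alpha)\}$. Both $v$ and $\ell-v$ diverge. Choose

$$K=\lceil e^v\rceil-1\le J-1,\qquad m=\Big\lfloor f\Big(\ln\frac b{2HKw}\Big)\Big\rfloor .$$

Then $m$ is admissible in Lemma 5 for large $n$, and

$$m\ln K\sim\Psi(J,w). \tag{A.12}$$

Apply that lemma with $I_k=(\delta_k,\delta_k+w]$ for $k\le K$, where $\sigma_k$ records whether jump $k$ is moved. The level on $I_k$ is $h_{k+1}$ or $h_k$ accordingly. On either event in the theorem, the estimate determines $\sigma$.

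Give $\sigma$ the uniform prior. By Lemma 5, no rule guesses $\sigma$ with higher probability than the Bayes rule based on $Z_1,\dots,Z_K$, and this rule makes $K$ independent decisions. By (A.12),

$$\nu\chi_{\max}\le nw\chi_{\max}/m+o(1)\le(1-\epsilon+o(1))\ln K .$$

By (A.11), each decision is wrong with probability at least $K^{-1+\epsilon-o(1)}$. So all are right with probability at most $\exp(-K^{\epsilon-o(1)})\to0$. The worst case probability is no larger than this average.

For the second statement, take $K=1$ in the formula for $m$. Then $m\asymp\Psi(2,w)$ and $\nu\chi_{\max}=O(1)$, so the bound in (A.11) stays away from zero.

*Proof of (ii).* Choose $K$ and $m$ as in (A.12), with $1/w$ in place of $J$. Apply Lemma 5 with $I_k=(kw,(k+1)w]$ and levels $\mu$ and $\mu+\kappa$. Compare $\sigma=0$ with the uniform mixture over the $K$ unit vectors.

Under $\sigma=0$, the likelihood ratio of $(Z_k)$ is an average of $K$ independent variables with mean one and second moment $\exp(\nu\kappa^2/\mu)$. By (A.12), $\nu\kappa^2/\mu\le(1-\epsilon+o(1))\ln K$. The likelihood ratio therefore has variance at most $K^{-\epsilon+o(1)}$, and the total variation distance goes to zero. Since $J=1$ under one hypothesis and $J=3$ under the other, the claim follows.

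*Proof of (iii).* Choose $K$ and $m$ as in (A.12). Let the $I_k$ be $K$ pieces of length $w$, and let $\sigma_k$ record whether the level on $I_k$ is raised. An estimate with uniform error below $r/2$ determines $\sigma$. With $z=z(\mu,\mu+r)\le\mu+r/2$,

$$\chi(\mu,\mu+r)\le\frac{(z-\mu)^2}{2\mu}\le\frac{r^2}{8h_*}.$$

The Bayes calculation in (i) applies with $r^2/(8h_*)$ in place of $\chi_{\max}$. ■

### A.1.6 Proof of Corollary 1

Put $w=(2d+1)/L$. Then $\ell\sim\ln n$, $w=o(1/J)$ and $\Psi(J,w)\sim\Gamma(\ln n)^2/c$. Hence $nw\chi_0/\Psi(J,w)\to\vartheta$.

Suppose that $\vartheta>1$. By (A.3), $n\kappa_j^2\omega_j\gtrsim n^{1-\gamma}$, so (3) holds for large $n$ with $\tau=x=\ln n$. Theorem 2 applies along every sequence of laws in the class, which gives the uniform statement.

Suppose that $\vartheta<1$. Take the profile that alternates between $\mu$ and $\mu'$, with jumps at the grid points nearest to $j/J$. For large $n$, all its shifts in Theorem 3(i) belong to the class, and $\chi_{\max}=\chi_0$. Since $d/L<w/2$, that theorem gives the result. ■
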